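# How Long Adam Stays in a Basin: A Sharp Escaping Law under Heavy-Tailed Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. derived an exponential law for the time that a Lévy-driven SDE model of Adam needs to escape a local basin. Their result assumes several conditions on the trajectory, including a bounded second-moment estimate, which infinite-variance gradients do not permit. This work proves the escaping law for the discrete Adam algorithm itself, with momentum, bias correction and zero initial moments, and without any trajectory assumption. We consider tail index $\alpha\in(1,2)$, learning rate $\eta\to0$, and the tuning $1-\beta_2\propto\eta^2$. Each basin has a spike number $J$, the least number of large gradients needed to leave it. Outside a discrete set of basin heights, we show that (1) if $J\ge2$, the escaping time is asymptotically exponential, and its mean is an explicit constant times $\eta^{-\frac2\alpha(1+J(\alpha-1))}$; (2) if $J=1$, it has order $\eta^{-2}$ and an explicit non-exponential limit. Both orders differ from the $\eta^{-\alpha}$ iterations given by the SDE model. For quadratic basins, $J$ is determined by the height and the $\ell_\infty\to\ell_1$ norm of the Hessian, and not by the volume.

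## 1 Introduction

Gradient noise in deep learning is often heavy-tailed [2]. The time an optimizer needs to leave a basin under such noise affects which minima it selects. Zhou et al. [1] studied this time $\Gamma$ for Lévy-driven SDEs that model SGD and Adam [3]. Their main theorem says that, for every $u>-1$,
$$\mathbb E\exp\big(-u\,m(\mathcal W)\tfrac2\alpha\varepsilon^\alpha\Gamma\big)\to\frac1{1+u},\qquad \varepsilon=\eta^{(\alpha-1)/\alpha}\to0,$$
where $m(\mathcal W)$ measures the single jumps that leave the basin. This amounts to order $\eta^{-\alpha}$ iterations for both algorithms.

For Adam, that theorem assumes that the second-moment estimate stays bounded and that the momentum obeys three inequalities along the path. In the SDE, a large jump moves the iterate but does not enter the preconditioner. In the algorithm, the same gradient enters both. This limits the displacement, and it slows each coordinate afterwards by a different, unbounded factor. We determine the escaping law with these effects included. There are three contributions.

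Firstly, Theorem 1 proves the Laplace-transform limit, on the full range $u>-1$, for the Adam recursion. Its hypotheses concern only the loss, the noise and the hyperparameters. To our knowledge, this is the first escaping law with an exact constant for Adam under infinite-variance noise.

Next, we identify the geometry that controls the escaping time. The escaping set consists of sequences of $J$ large gradients, together with a preconditioner that remains random in the limit. The shape of the basin thus changes the exponent of $\eta$, whereas in [1] it changes only the constant.

Finally, Theorem 2 treats basins that one large gradient can escape. This is the mechanism of [1], and for the algorithm it is exactly the case in which the exponential law fails.

Our results concern the recursion, so the SDE statement of [1] is not a special case of them.

## 2 Related Work

Exit laws for SDEs with small heavy-tailed noise are due to Imkeller and Pavlyukevich [4], and to Pavlyukevich [5] for multiplicative noise. They were applied to SGD in [2, 6] and to a model of Adam in [1]. We use their separation of large and small jumps.

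The closest results are those of Wang, Oh and Rhee [7] and Wang and Rhee [8, 9]. They prove that clipped SGD has an asymptotically exponential exit time of order $\eta^{-1-J(\alpha-1)}$ when $J$ clipped jumps are needed. The idea of counting jumps, and this form of exponent, come from their work. Their theorems treat a fixed drift and a fixed clipping map, with approximate regeneration near the minimizer. Adam carries a random preconditioner whose memory outlasts a typical excursion, and one gradient can freeze some coordinates while others relax. Our main new tool is a stability estimate that is uniform over all diagonal preconditioners (Lemma 1). It builds on the weighted distance used in the analysis of AdaGrad [10].

Wang and Ning [11] bound residence times of AdamW when $1-\beta_1$ and $1-\beta_2$ are proportional to $\eta$. They require more than two gradient moments, which excludes our setting. Zhang et al. [12] related Adam to clipping. The lasting effect of one large gradient on the denominator is used for lower bounds in [13, 14]. Xie et al. [15] connected Adam's convergence rate with $\ell_\infty$ geometry.

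## 3 Adam and Its Spike-driven Paths

Products, quotients, roots, absolute values and inequalities of vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\min D$ for the smallest coordinate of $D$.

### 3.1 SGD and Adam

For a loss $F$ on $\mathbb R^d$, the stochastic gradient is $g_k=\nabla F(\theta_{k-1})+\Sigma(\theta_{k-1})Z_k$, where $\Sigma$ is matrix-valued. SGD sets $\theta_k=\theta_{k-1}-\eta g_k$. Adam starts from $m_0=v_0=0$ and sets
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,$$
$$\theta_k=\theta_{k-1}-\eta\,\frac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\epsilon}.\tag{1}$$
We fix any $\beta_1\in[0,1)$, $\epsilon>0$ and $h>0$, and let $\eta\to0$ with
$$b:=1-\beta_2=\eta^2/h^2.$$
This is the usual relation in Adam's convergence theory, where $\eta\propto T^{-1/2}$ and $1-\beta_2=1/T$ [16].

### 3.2 Spike-driven Paths

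Put $D_k=\sqrt{v_k/b}$, so that $D_k^2=\beta_2D_{k-1}^2+g_k^2$. Informally, a large gradient $w$, or spike, moves the iterate by $-hw/\sqrt{D^2+w^2}$ once its momentum is spent. Between spikes, the iterate follows the flow $\Phi^D_t$ of $D\dot x=-h\nabla F(x)$. We place the minimizer at $0$, with $F(0)=0$.

**Definition 1.** An *$r$-spike path* has an initial scale $D^0\in(0,\infty)^d$, spikes $w_1,\dots,w_r\in\mathbb R^d$ and gaps $t_1,\dots,t_{r-1}\ge0$. It is given by $x_1^-=0$ and
$$D^i=\sqrt{(D^{i-1})^2+w_i^2},\qquad x_i^+=x_i^--hw_i/D^i,\qquad x_{i+1}^-=\Phi^{D^i}_{t_i}(x_i^+).$$
Its endpoint is $x_r^+$. Let $H_r$ be the supremum of $F(x_r^+)$ over all such paths, and let $H_0=0$.

## 4 Analysis for Escaping Local Minima

We consider the basin of height $H>0$ and its escaping time,
$$\Omega=\{F<H\},\qquad \Gamma=\inf\{k:\theta_k\notin\Omega\}.$$

**Assumption 1.** $F$ is $\mu$-strongly convex and $\ell$-smooth. The map $\Sigma$ is continuous, and $\Sigma$ and $\Sigma^{-1}$ are bounded.

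**Assumption 2.** The $Z_k$ are i.i.d. and centered. For some $\alpha\in(1,2)$, the measures $r^\alpha\mathbb P(Z_1/r\in\cdot)$ converge weakly, on sets bounded away from $0$, to a measure $\nu$ as $r\to\infty$. The limit $\nu$ is finite on such sets, is absolutely continuous, and has full support.

Only values in $\Omega$ affect $\Gamma$, so the actual loss and noise coefficient need only agree on $\Omega$ with such an $F$ and $\Sigma$. Assumption 2 covers elliptical $\alpha$-stable and multivariate Student noise, and it does not require symmetry.

The function $\sqrt{2F}$ is $\sqrt\ell$-Lipschitz and decreases along every flow $\Phi^D$. Hence $H_r\le\ell dh^2r^2/2$. Adding one very large spike that moves each coordinate uphill gives $H_{r+1}\ge H_r+\mu dh^2/2$. So every $H$ outside the discrete set $\{H_r\}$ has a unique *spike number* $J$ with
$$H_{J-1}<H<H_J.$$

Let $(s_i,z_i)$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $ds\,\nu(dz)$, and define the random scale
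$$\mathsf D=\Big(\sum\nolimits_ie^{-s_i}(\Sigma(0)z_i)^2\Big)^{1/2}.$$
Let $X(D,z,t)$ be the endpoint of the $J$-spike path with initial scale $D$, gaps $t_i$ and spikes $w_i=\Sigma(x_i^-)z_i$. The escaping set and its measure are defined by
$$\mathcal W=\{(D,z,t):X(D,z,t)\notin\Omega\},\qquad \mathfrak m=\mathrm{Law}(\mathsf D)\otimes\nu^{\otimes J}\otimes\mathrm{Leb}_{[0,\infty)}^{\otimes(J-1)}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and $H_{J-1}<H<H_J$ with $J\ge2$. Put*
$$\lambda=(\eta/h)^{\frac2\alpha(1+J(\alpha-1))}.$$
*Then $0<\mathfrak m(\mathcal W)<\infty$. For every $\theta_0\in\Omega$ and $u>-1$, Adam in (1) satisfies*
$$\lim_{\eta\to0}\mathbb E\exp\big(-u\,\mathfrak m(\mathcal W)\lambda\Gamma\big)=\frac1{1+u}.$$
*Moreover, $\mathfrak m(\mathcal W)\lambda\Gamma$ converges to a standard exponential variable in law and in all moments. In particular, $\mathbb E\Gamma\sim1/(\mathfrak m(\mathcal W)\lambda)$.*

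The proof is in Appendix C.1. Neither the exponent nor the constant depends on $\beta_1$ or $\epsilon$.

### 4.1 Preference to Flat Minima

By Theorem 1, Adam stays polynomially longer in basins with a larger spike number. This number is explicit for the quadratic basins used in [1, Sec. 4.2].

**Corollary 1.** *Let $F(\theta)=\frac12\theta^\top\mathsf A\theta$ with $\mathsf A\succ0$, and let $\|\mathsf A\|_{\infty\to1}=\max_{s\in\{\pm1\}^d}s^\top\mathsf As$. Then $H_r=\frac12r^2h^2\|\mathsf A\|_{\infty\to1}$. Thus, for $H\notin\{H_r\}$,*
$$J=\Big\lceil h^{-1}\sqrt{2H/\|\mathsf A\|_{\infty\to1}}\Big\rceil.$$

The proof is in Appendix C.2. For example, $\mathsf A=I+Lee^\top$ with $\|e\|=1$ has $\|\mathsf A\|_{\infty\to1}=d+L\|e\|_1^2$. As $e$ rotates, this ranges from $d+L$ to $d+dL$. Congruent basins can therefore have escaping times of different polynomial orders, so volume does not determine Adam's preference.

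Depth also matters. Replacing $(F,H)$ by $(cF,cH)$ keeps $\Omega$ and $J$ fixed and speeds up every flow by $c$. The mean escaping time is therefore asymptotically multiplied by $c^{J-1}$.

### 4.2 Analysis of the Gap between Adam and SGD

To complete the comparison, we treat $J=1$. With the same Poisson process, define
$$\mathsf U_i=-\frac{h\sqrt{1-e^{-s_i}}\;\Sigma(0)z_i}{\big(\sum_{s_j\le s_i}e^{-(s_i-s_j)}(\Sigma(0)z_j)^2\big)^{1/2}},\qquad\mathsf T=\inf\{s_i:\mathsf U_i\notin\Omega\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $0<H<H_1$. For every $\theta_0\in\Omega$, $(\eta/h)^2\Gamma$ converges in law to $\mathsf T$. The variable $\mathsf T$ is almost surely finite and is bounded below by a positive constant. In particular, it is not exponential.*

The proof is in Appendix C.3. The table lists the orders of the escaping time in iterations, with each cited result under its own hypotheses.

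| Dynamics | Order | Limit law |
|---|---|---|
| SGD [8] | $\eta^{-\alpha}$ | exponential |
| SDE model of Adam [1] | $\eta^{-\alpha}$ | exponential |
| Adam, $J=1$ | $\eta^{-2}$ | $\mathsf T$ |
| Adam, $J\ge2$ | $\eta^{-2-2(J-1)(1-1/\alpha)}$ | exponential |

Adam is slower than SGD by a power of $\eta$, for two reasons. Infinite variance inflates $v_k$, which reduces the effective learning rate to order $\eta^{2/\alpha}$. SGD with that learning rate would escape in order $\eta^{-2}$ iterations. The remaining factor $\eta^{-2(J-1)(1-1/\alpha)}$ comes from waiting for $J$ spikes close together, and it persists when the learning rates are matched.

## 5 Conclusion

We obtained the limit law of Adam's escaping time under infinite-variance noise, without assumptions on its trajectory. The results support the conclusion of [1] that Adam leaves a basin more slowly than SGD, but with a different exponent, escaping set and notion of flatness. They concern fixed dimension, sublevel-set basins and $1-\beta_2\propto\eta^2$. The critical heights $H_r$, and tail measures carried by the coordinate axes, are not covered.

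## A Structure of This Document

Appendix B fixes notation and states seven lemmas. Appendix C deduces the results of Sec. 4 from them. Appendix D proves the lemmas.

## B Notations and Auxiliary Lemmas

### B.1 Notations

Rescaling $\theta$ by $1/h$, with loss $F(h\,\cdot)/h$, reduces everything to $h=1$. We assume this from now on. Put
$$a=b^{-1/\alpha},\qquad\sigma=a^{-\gamma},\qquad\gamma=\frac{(\alpha-1)^2(2-\alpha)}{100J},$$
$$p=\lceil\log^2a\rceil,\qquad n=\lceil\sigma^2a\rceil,\qquad N=\lceil b^{-1}\log^2a\rceil.$$
Then $\eta=a^{-\alpha/2}$ and $\lambda=a^{-1-J(\alpha-1)}$. Both $\beta_1^p$ and $\beta_2^N$ are eventually smaller than any power of $1/a$. Constants $c,C$ do not depend on $\eta$, which is always taken small. The update reads
$$Q_k(\theta_k-\theta_{k-1})=-m_k,\qquad Q_k=(1-\beta_1^k)\Big(D_k/\sqrt{1-\beta_2^k}+\epsilon/\eta\Big),\tag{2}$$
$$m_k=g_k-\tfrac{\beta_1}{1-\beta_1}(m_k-m_{k-1}).\tag{3}$$
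Cauchy–Schwarz gives $|m_k|\le CD_k$. So the steps are bounded, and $\theta_k$ lies in a fixed ball for $k\le\Gamma$.

Write $g_k=f_k+\Sigma_kZ_k$, where $f_k=\nabla F(\theta_{k-1})$ and $\Sigma_k=\Sigma(\theta_{k-1})$ for $k\le\Gamma$. For $k>\Gamma$ we redefine $f_k=0$ and $\Sigma_k=\Sigma(0)$, which does not change $\Gamma$. Let $\mathcal F_k$ be generated by $Z_1,\dots,Z_k$. For $r\ge1$, Assumption 2 gives
$$\mathbb P(\|Z\|>r)\le Cr^{-\alpha},\quad\mathbb E[\|Z\|;\|Z\|>r]\le Cr^{1-\alpha},\quad\mathbb E[\|Z\|^2;\|Z\|\le r]\le Cr^{2-\alpha}.\tag{4}$$

We use two standard results.

- *Point processes* [18]. On $[0,M]\times\{\|z\|>\delta\}$, the points $(bk,Z_k/a)$ converge in law to the Poisson process of Sec. 4.
- *Poisson approximation* [17, Thm. 1]. Let $Y=\sum_iY_i$ be a finite sum of indicators. Suppose each $Y_i$ is independent of the family indexed outside a set $B_i\ni i$. Then
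$$|\mathbb P(Y=0)-e^{-\mathbb EY}|\le\sum_i\sum_{j\in B_i}\mathbb EY_i\,\mathbb EY_j+\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb E[Y_iY_j].\tag{5}$$

**Enlarging a spike.** For a vector $V\ge0$ let $w\oplus V=\operatorname{sgn}(w)\sqrt{w^2+V^2}$, with $\operatorname{sgn}0=1$. If $\bar D=\sqrt{D^2+w^2+V^2}$, then
$$|w\oplus V-w|\le V,\qquad\Big|\frac{w\oplus V}{\bar D}-\frac w{\sqrt{D^2+w^2}}\Big|\le\frac{2V}{\bar D}.\tag{6}$$

**Essential spikes.** An index $k$ is a *spike* if $\|Z_k\|>\sigma^4a$. Put $\zeta_k=\|Z_k\|$ for spikes and $\zeta_k=0$ otherwise. For a time $T$, build $\mathcal E(T)$ from the empty set by repeatedly adding any spike $k\le T$ such that
$$|k-t|\le\min(N,\sigma^{-3}\zeta_k),$$
where $t$ is $T$ or an index already added. Consecutive elements of $\mathcal E(T)\cup\{T\}$ differ by at most $N$.

**Epochs.** In Lemmas 4–6 we take $J\ge2$, $M>0$ and an integer $k_*\ge0$. We condition on $\mathcal F_{k_*}$, on the event $\{\Gamma>k_*,\ \|D_{k_*}\|\le a^4\}$. All estimates are uniform in $k_*$ and in this history. Put $I_j=[k_*+jN,\ k_*+2M/\lambda]$.

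### B.2 Auxiliary Lemmas

The first two lemmas are deterministic.

**Lemma 1 (uniform stability).** *Let $x:[0,\tau]\to\mathbb R^d$ be right-continuous and piecewise $C^1$, and let $\|x(t)\|,\|y_0\|\le R$. Let $D:[0,\tau]\to(0,\infty)^d$ be a right-continuous nondecreasing step function. Put $\bar D=D(\tau)$ and $q=\min\bar D$, and let $e$ be the vector measure $D\,dx+\nabla F(x)\,dt$. Suppose that, for some $\rho,\delta\in[0,1]$ and all $t$,*
$$\|e\|((t,\tau])+\|\bar D-D(t)\|\le\delta(\tau-t+q),\qquad|x(0)-y_0|\le\rho+\delta(\tau+q)/\bar D.$$
*Then $\|x(\tau)-\Phi^{\bar D}_\tau(y_0)\|\le C(\rho+\delta^{1/4})$, where $C$ depends only on $d,\mu,\ell,R$.*

Taking $\delta=0$ shows that $\Phi^D_t$ is Lipschitz on bounded sets, uniformly in $D$ and $t$.

**Lemma 2 (every spike is needed).** *For each $H'>H_{J-1}$ there is $c>0$ such that every $J$-spike path with $F(x_J^+)\ge H'$ satisfies $\|w_i\|\ge c(t_i+\min D^0)$ for all $i$. Here $t_J=0$.*

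**Lemma 3 (noise).** *The following bounds hold for a given window of indices, conditionally on the history before it.*

1. *Let $A\ge a^{1/2}$ and $\xi_k=\Sigma_kZ_k\mathbf 1\{\|Z_k\|\le\sigma^4A\}$. Over at most $A/\sigma$ steps, $\|\sum\xi_k\|\le\sigma^3A$ and $\sum\|f_k+\xi_k\|^2\le\sigma^6A^2$, except with probability $Ce^{-c/\sigma}$.*
2. *For $s\le1/b$ and $r\ge C$, $\mathbb P(\min D_{k+s}<r\mid\mathcal F_k)\le d\,e^{-csr^{-\alpha}}$.*
3. *Over $s$ steps, $\mathbb P(\sum\|g_k\|^2>r^2)\le Csr^{-\alpha}$ for $r\ge1$.*
4. *Over $s$ steps, $\sum\zeta_k\mathbf 1\{\zeta_k\le\sigma^3s\}\le\sigma s$, except with probability $Ce^{-1/\sigma}$.*

**Lemma 4 (good event).** *There is an event $G$ of probability $1-o(1)$ on which:*

- *(G1) $\sigma a\le D_k\le a^{J+3}$ for $k\in I_1$.*
- *(G2) The bounds of Lemma 3(1) with $A=a$, and of Lemma 3(4), hold for all admissible windows in $I_1$.*
- *(G3) $|\mathcal E(T)|\le J$ for all $T\in I_{J+2}$. When equality holds, the elements are more than $p$ apart and lie within $o(1/b)$ of $T$.*

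**Lemma 5 (approximation by spike paths).** *On $G$, let $T\in I_{J+2}$ with $T\le\Gamma$, and write $\mathcal E(T)=\{k_1<\dots<k_r\}$. Then $F(\theta_T)\le H_r+o(1)$. If $r=J$, there is a $J$-spike path with*
$$D^0=(1+o(1))D_{k_1-1},\qquad t_i=(1+o(1))(k_{i+1}-k_i)+O(p),$$
$$w_i=(1+o(1))g_{k_i}+O(\sigma(t_i+n)),\qquad x_i^-=\theta_{k_i-1}+o(1),$$
*where $t_J=0$, such that $F(\theta_T)\le\max\{H_{J-1},F(x_J^+)\}+o(1)$. If also $T=k_J+p$, then $\theta_T=x_J^++o(1)$. All error bounds are deterministic.*

**Lemma 6 (the preconditioner).** *Let $D_k^\circ=\big(\sum_{k-N<j\le k}\beta_2^{k-j}(\Sigma(0)Z_j)^2\big)^{1/2}$. Then $D_k^\circ/a$ converges in law to $\mathsf D$. Moreover, for some $\delta_\eta\to0$,*
$$\sup_{k\in I_{J+3}}\mathbb P(\|D_k-D_k^\circ\|>\delta_\eta a)\to0.$$

**Lemma 7 (initial phase).** *Let $J\ge1$, $N_1=(J+4)N$ and $U_j=-\sqrt{1-\beta_2^j}\,g_j/D_j$. With probability $1-o(1)$ there is a set $\mathcal S\subset[1,N_1]$, containing all $j\le N_1$ with $\|Z_j\|>\sigma^3a$, for which the following hold uniformly.*

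1. *For $k\le\min(\Gamma,N_1)$, $F(\theta_k)\le\max\big(\{F(\theta_0)\}\cup\{F(U_j):j\in\mathcal S,\ j\le k\}\big)+o(1)$.*
2. *For $j\in\mathcal S$, $\theta_{j-1}=o(1)$ if $j\le\Gamma$, and $\theta_{j+p}=U_j+o(1)$ if $j+p\le\Gamma$.*

## C Proof of Results in Sec. 4

### C.1 Proof of Theorem 1

We count the $J$-tuples of noise variables whose spike path leaves $\Omega$. We show that this count is asymptotically Poisson, and that escape occurs at the first such tuple. For $H'>H_{J-1}$ put $\mathcal W_{H'}=\{F(X)\ge H'\}$.

**Step 1. The constant.** The scale $\mathsf D$ is finite because $\int\min(1,e^{-s}\|z\|^2)\,ds\,\nu(dz)<\infty$. The points with $s_i\le1$ give $\mathbb P(\min\mathsf D<r)\le de^{-cr^{-\alpha}}$. By Lemma 2, $\|z_i\|\ge c(t_i+\min D)$ on $\mathcal W_{H'}$. Integration yields
$$\mathfrak m(\mathcal W_{H'})\le C\,\mathbb E(\min\mathsf D)^{-1-J(\alpha-1)}<\infty.$$

The law of $\mathsf D$ has full support in $(0,\infty)^d$. Indeed, with positive probability the points outside a large set of finite intensity contribute little, while that set contains exactly one point, near $(0,\Sigma(0)^{-1}D)$. Since $H<H_J$ and $\Sigma$ is invertible, the open set $\{F(X)>H\}$ is nonempty. Hence $\mathfrak m(\mathcal W)>0$.

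With the other variables fixed, $z_J\mapsto X$ is a diffeomorphism onto an open cube. Level sets of $F$ are Lebesgue-null, so $\mathfrak m(F(X)=H')=0$. Thus $\mathfrak m(\mathcal W_{H'})$ is continuous in $H'>H_{J-1}$.

**Step 2. Poisson approximation.** Fix an epoch. A *tuple* is a sequence $k_1<\dots<k_J$ with $k_1-1\in I_{J+3}$ and $k_1\le k_*+M/\lambda$. Its *mark* is
$$a^{-1}\big(D^\circ_{k_1-1},\ (Z_{k_i})_{i\le J},\ (k_{i+1}-k_i)_{i<J}\big).$$
Let $\mathcal K_B=\{B^{-1}\le D\le B,\ B^{-1}\le\|z_i\|\le B,\ t_i\le B\}$. We use only values of $B$ for which its boundary is $\mathfrak m$-null, which excludes countably many. Let $Y(H',B)$ count the tuples with mark in $\mathcal W_{H'}\cap\mathcal K_B$.

The random components of a mark are independent, and $\lambda=a^{-\alpha J}a^{J-1}$. Lemma 6, Assumption 2 and Riemann summation over the gaps give
$$\mathbb EY(H',B)\to M\,\mathfrak m(\mathcal W_{H'}\cap\mathcal K_B).$$
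Apply (5), calling two tuples neighbors when their first indices differ by at most $2N$. The first sum is $O(\lambda N)$, and so is the contribution of disjoint tuples to the second. This tends to zero because $J\ge2$. Two distinct overlapping tuples require $r\ge J+1$ noise variables of size at least $a/B$ within $O(a)$ steps. They contribute $O(\lambda^{-1}a^{r-1-\alpha r})=O(a^{1-\alpha})$. Therefore
$$\mathbb P(Y(H',B)=0)\to\exp\big(-M\,\mathfrak m(\mathcal W_{H'}\cap\mathcal K_B)\big).\tag{7}$$

The exceptional event of Lemma 6 at time $k_1-1$ belongs to $\mathcal F_{k_1-1}$. Given that $\sigma$-field, the expected number of tuples starting at $k_1$ with mark in $\mathcal K_B$ is $O(\lambda)$. So, with probability $1-o(1)$, no tuple with mark in $\mathcal K_B$ starts at an exceptional time. Whenever Lemma 5 applies to such a tuple, induction over its spikes and uniform continuity on compact sets give
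$$x_J^+=X(\text{mark})+o(1).\tag{8}$$
Here we used that dividing the scale, spikes and gaps of a path by $a$ does not change its positions.

**Step 3. A counted tuple forces escape.** Let $H'>H$, take a tuple counted by $Y(H',B)$, and set $T=k_J+p$. Its indices are spikes, and its gaps are at most $Ba\le\min(N,\sigma^{-3}a/B)$. So they all belong to $\mathcal E(T)$, and on $G$ they exhaust it.

If $\Gamma>T$, Lemma 5 and (8) give $F(\theta_T)>H$, a contradiction. Hence $\Gamma\le k_*+(M+o(1))/\lambda$. Apply this with $M$ slightly decreased, use (7), and let $B\to\infty$ and $H'\downarrow H$. We obtain
$$\mathbb P(\Gamma>k_*+M/\lambda)\le e^{-M\mathfrak m(\mathcal W)}+o(1).\tag{9}$$

**Step 4. Escape produces a counted tuple.** Suppose $G$ holds and $k_*+N_1<\Gamma\le k_*+M/\lambda$. Lemma 5 at $T=\Gamma$ gives $|\mathcal E(\Gamma)|=J$ and $F(x_J^+)\ge H-o(1)$. By (G3), $\mathcal E(\Gamma)$ is a tuple.

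Put $q=\min D_{k_1-1}/a$ and $k_{J+1}=k_J$. By (G1), the additive errors in Lemma 5 are $o(t_i+aq)$. Lemma 2 therefore gives
$$q\ge\sigma,\qquad\|Z_{k_i}\|\ge c_0(k_{i+1}-k_i+aq)\quad(1\le i\le J),\tag{10}$$
for a constant $c_0>0$.

By (4), given $\mathcal F_{k_1-1}$, the expected number of tuples that start at $k_1$ and satisfy (10) is at most
$$C\lambda\,q^{-1-J(\alpha-1)}\mathbf 1\{q\ge\sigma\}.$$
By Lemma 3(2), $\mathbb E[q^{-s};q\ge\sigma]\le C_s$ for every $s>0$. This has two consequences for tuples satisfying (10).

- Restricting to events in $\mathcal F_{k_1-1}$ of probability at most $\delta$ leaves an expected total of at most $C\sqrt\delta$, by Cauchy–Schwarz. We apply this to the exceptional event of Lemma 6, and to the event that $D^\circ_{k_1-1}/a$ lies outside a large compact subset of $(0,\infty)^d$.
- Requiring $\|Z_{k_i}\|>B'a$ for some $i$ leaves an expected total of at most $C(B')^{1-\alpha}$, by (4).

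For the remaining tuples, (10) bounds the rescaled gaps above and the rescaled noise variables below. So for each $\delta>0$ there is $B$ such that, with probability at least $1-\delta-o(1)$, all tuples satisfying (10) have marks in $\mathcal K_B$.

By (8), $\mathcal E(\Gamma)$ is then counted by $Y(H',B)$ for any fixed $H'\in(H_{J-1},H)$. Use (7), and let $\delta\to0$ and $H'\uparrow H$:
$$\mathbb P(k_*+N_1<\Gamma\le k_*+M/\lambda)\le1-e^{-M\mathfrak m(\mathcal W)}+o(1).\tag{11}$$

**Step 5. The Laplace transform.** Since $|U_j|\le1$, we have $F(U_j)\le H_1<H$. Lemma 7 gives $\mathbb P(\Gamma\le N_1)\to0$. Together with (9) and (11) at $k_*=0$, this proves convergence in law.

For uniform integrability, let $L=\lceil1/\lambda\rceil$ and $\psi_k=1+\|D_k\|/a^3$. From $\|D_k\|\le\sqrt{\beta_2}\|D_{k-1}\|+\|g_k\|$ we get
$$\mathbb E[\|D_{k+L}\|\mid\mathcal F_k]\le\beta_2^{L/2}\|D_k\|+C/b.$$
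Since $bL\to\infty$, on $\{\Gamma>k\}$ we have
$$\mathbb E[\psi_{k+L};\Gamma>k+L\mid\mathcal F_k]\le\mathbb P(\Gamma>k+L\mid\mathcal F_k)+o(1)\psi_k\le(e^{-\mathfrak m(\mathcal W)}+o(1))\psi_k.$$
The last step uses (9) if $\|D_k\|\le a^4$, and $1\le\psi_k/a$ otherwise. Iteration gives $\mathbb P(\Gamma>jL)\le(e^{-\mathfrak m(\mathcal W)}+o(1))^j$, with $o(1)$ independent of $j$. Thus $\limsup\mathbb E\,e^{s\mathfrak m(\mathcal W)\lambda\Gamma}<\infty$ for every $s<1$. This yields convergence of all moments and of the transform for every $u>-1$. ∎

### C.2 Proof of Corollary 1

Here $\sqrt{2F}$ is a norm. Flows decrease it, and each spike increases it by at most $h\|\mathsf A\|_{\infty\to1}^{1/2}$. For the matching lower bound, take a maximizing sign vector $s$, zero gaps and $w_i=-L^is$. The endpoint tends to $rhs$ as $L\to\infty$. ∎

### C.3 Proof of Theorem 2

Choose $s_0>0$ such that $F<H/2$ on $[-\sqrt{s_0},\sqrt{s_0}]^d$. Since $|U_j|\le\sqrt{bj}$ and $|\mathsf U_i|\le\sqrt{s_i}$, rescaled times before $s_0$ give values of $F$ below $H/2$. In particular, $\mathsf T\ge s_0$.

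Fix $M>0$ and $\delta>0$. The points $(bj,Z_j/a)$ with $bj\le M$ and $\|Z_j\|>\delta a$ converge to the corresponding Poisson points. By Lemma 7, with probability $1-o(1)$ these indices lie in $\mathcal S$ and satisfy $\Sigma_j=\Sigma(0)+o(1)$. By (4), the other indices contribute $O_{\mathbb P}(\delta^{2-\alpha})$ to $D_k^2/a^2$, uniformly in $k\le M/b$.

Lemma 3(2) and $D_{k+1}\ge\sqrt{\beta_2}D_k$ show that $\min_{s_0\le bk\le M}\min D_k/a$ is bounded away from zero in probability. So the other indices in this range have $U_j=O_{\mathbb P}(\delta)$ uniformly. The same bounds hold for the Poisson process. Letting $\delta\to0$ gives
$$\tfrac H2\vee\max_{j\in\mathcal S,\ bj\le M}F(U_j)\ \Rightarrow\ \tfrac H2\vee\sup_{s_i\le M}F(\mathsf U_i).$$

Only finitely many terms on the right exceed $H/2$. Almost surely none equals $H$, by the Mecke formula and the diffeomorphism argument of Step 1 above. Also $bp\to0$, and almost surely no point lies at time $M$. Lemma 7 now gives $\mathbb P(b\Gamma\le M)\to\mathbb P(\mathsf T\le M)$.

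Finally, the Poisson scale $(\sum_{s_j\le k}e^{-(k-s_j)}(\Sigma(0)z_j)^2)^{1/2}$ is stochastically dominated by $\mathsf D$. So almost surely it is bounded along an infinite sequence of integers $k$. Some vertex of $[-1,1]^d$ has $F=H_1>H$. For large $k$, given a bound on the scale, full support of $\nu$ gives a fixed positive probability that some $\mathsf U_i$ with $s_i\in(k,k+1]$ lies near that vertex. The conditional Borel–Cantelli lemma gives $\mathsf T<\infty$. ∎

## D Proofs of Auxiliary Lemmas in Appendix B

### D.1 Proof of Lemma 1

Subscripts denote coordinates in this proof. Order them so that $\bar D_1\ge\dots\ge\bar D_d$.

**Step 1. The reference flow.** Let $y(t)=\Phi^{\bar D}_t(y_0)$, which is bounded because $F$ decreases along it. By convexity, the flow contracts the norm $(\sum_i\bar D_ix_i^2)^{1/2}$. So $\sum_i\bar D_i\dot y_i^2$ is nonincreasing, and its integral is at most $F(y_0)$. Hence
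$$|\partial_iF(y(t))|\le C\min\big(1,\sqrt{\bar D_i/t}\big).$$
Put $e'=D\dot y+\nabla F(y)=(1-D/\bar D)\nabla F(y)$. Since $1-D_i/\bar D_i\le\delta+\sqrt{\delta\tau/\bar D_i}$, we get $\|e'(t)\|\le C\delta+C\sqrt{\delta\tau/t}$. Also $\int_t^\tau\sqrt{\tau/s}\,ds\le2(\tau-t)$. Thus the measure $\mathcal A=\|e\|+\|e'\|dt+\sum_idD_i$ satisfies
$$\mathcal A((t,\tau])\le C\sqrt\delta\,(\tau-t+q).$$

**Step 2. Partial energies.** Let $\Delta=x-y$ and $E_i=\sum_{j\ge i}D_j\Delta_j^2$. Strong convexity in the coordinates $j\ge i$, and smoothness in the others, give
$$2\sum_{j\ge i}\Delta_j\big(\partial_jF(x)-\partial_jF(y)\big)\ge\mu\sum_{j\ge i}\Delta_j^2-\frac{\ell^2}\mu\sum_{j<i}\Delta_j^2.$$
Since $\Delta$ is bounded, the following holds as an inequality of measures, including at jumps:
$$dE_i\le-\frac\mu{\bar D_i}E_i\,dt+C\sum_{j<i}\Delta_j^2\,dt+C\,d\mathcal A.\tag{12}$$
Boundedness and the hypothesis on $x(0)$ also give $E_i(0)\le C\rho^2\bar D_i+C\delta(\tau+q)$.

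**Step 3. Induction over coordinates.** Put $\kappa=\rho^2+\sqrt\delta$. We claim that
$$\Delta_i(t)^2\le C\kappa\big(1+(\tau-t)/\bar D_i\big)\qquad(0\le t\le\tau).\tag{13}$$
Assume this for all $j<i$. Those bounds remain true with $\bar D_j$ replaced by $\bar D_i$.

Integrate (12) against $e^{-\mu(t-s)/\bar D_i}$, splitting $(0,t]$ backwards into intervals of length $\bar D_i$. The $k$-th interval, $k\ge0$, contributes at most $Ce^{-\mu k}\kappa(\tau-t+(k+2)\bar D_i)$. For the initial term, use $\tau e^{-\mu t/\bar D_i}\le\tau-t+C\bar D_i$. We obtain
$$E_i(t)\le C\kappa(\bar D_i+\tau-t).$$
If $D_i(t)\ge\bar D_i/2$, this proves (13). Otherwise the hypothesis gives $\frac12\le\delta(1+(\tau-t)/\bar D_i)$, and (13) follows because $\Delta$ is bounded. Taking $t=\tau$ completes the proof. ∎

### D.2 Proof of Lemma 2

Suppose $\|w_i\|<\delta(t_i+\min D^0)$ with $\delta$ small. It suffices to show that $F(x_J^+)\le H_{J-1}+C\delta^{1/4}$. By continuity, we may assume that $t_1,\dots,t_{J-1}$ are positive. If $i=J$, the last displacement has norm at most $\delta$, and we are done.

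If $1<i<J$, delete spike $i$, join the two adjacent gaps, and replace $w_{i-1}$ by $w_{i-1}\oplus|w_i|$. Apply Lemma 1 to the original path between spikes $i-1$ and $i+1$. Its measure $e$ is a single atom $-w_i$, at distance $t_i$ from the end, and $\|D^i-D^{i-1}\|\le\|w_i\|$. Inequality (6) controls the change in the starting point. So the position before spike $i+1$ changes by $O(\delta^{1/4})$, while the scale there is unchanged.

If $i=1<J$, delete the first spike and use initial scale $D^1$. Lemma 1 with $y_0=0$ gives the same conclusion.

All later spikes produce the same translations in both paths, and the later flows are uniformly Lipschitz. So $x_J^+$ is within $O(\delta^{1/4})$ of the endpoint of a $(J-1)$-spike path. ∎

### D.3 Proof of Lemma 3

(1) Put $r=\sigma^4A$. Let $Y$ be a coordinate of $\pm\xi_k/r$, or $\|f_k+\xi_k\|^2/r^2$. It is bounded, and centering together with (4) gives $\mathbb E[e^Y\mid\mathcal F_{k-1}]\le1+Cr^{-\alpha}$. Since $A/\sigma\le r^\alpha$, the sum over the window has a bounded exponential moment. Apply Markov's inequality.

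(2) Cover the sphere by finitely many small caps. Full support of $\nu$ then gives $\mathbb P(|\langle e,Z\rangle|>r)\ge cr^{-\alpha}$ for all unit vectors $e$ and all $r\ge C$. The rows of $\Sigma_j$ have norms bounded below. So at each step, a given coordinate of $|g_j|$ exceeds $2r$ with conditional probability at least $cr^{-\alpha}$. One such step suffices, because $\beta_2^s\ge1/4$.

(3) By (4), $\mathbb E\min(1,\|g_k\|^2/r^2)\le Cr^{-\alpha}$. Sum and apply Markov's inequality.

(4) After division by $\sigma^3s$, the summands lie in $[0,1]$, and their means add up to at most $\sigma^{-3}\mathbb E\zeta_1=o(1)$. So their sum has a bounded exponential moment. Apply Markov's inequality. ∎

### D.4 Proof of Lemma 4

The lower bound in (G1), and (G2), follow from Lemma 3 by a union bound over polynomially many windows. The upper bound in (G1) holds because $\sum\|g_k\|$ over the epoch has mean $O(a^{J+1})$.

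For (G3), round $T$ to a grid point $T'$ of mesh $n$. There are $O(\sigma^{-2}a^{J(\alpha-1)})$ such points. List the elements of $\mathcal E(T)$ in the order in which they were added. The first $J+1$ of them occur after $k_*$. Each satisfies $|k-t|\le2\sigma^{-3}\zeta_k$, where $t$ is $T'$ or an earlier member of the list. For fixed $t$,
$$\sum_k\mathbb P\big(\zeta_k>0,\ |k-t|\le2\sigma^{-3}\zeta_k\big)\le C\sigma^{-3}\mathbb E\zeta_1\le C\sigma^{-7}a^{1-\alpha}.\tag{14}$$
Distinct indices carry independent noise. We can therefore bound the expected number of bad lists, summed over the grid, one factor at a time.

- Lists of length $J+1$ contribute $O(\sigma^{-9-7J}a^{1-\alpha})$.
- Consider lists of length $J$ with some $\zeta_k>a^{(1+\alpha)/2}$. By (4), one factor (14) gains $a^{-(\alpha-1)^2/2}$. They contribute $O(\sigma^{-2-7J}a^{-(\alpha-1)^2/2})$.
- Consider lists of length $J$ with two members at distance at most $p$. One factor becomes $Cp(\sigma^4a)^{-\alpha}$. They contribute $O(p\,\sigma^{-3-7J}/a)$.

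All three bounds tend to zero. Outside these events, a set $\mathcal E(T)$ of size $J$ lies within $J\sigma^{-3}a^{(1+\alpha)/2}=o(1/b)$ of $T$. ∎

### D.5 Proof of Lemma 5

We remove the discount by setting $\omega_k=\beta_2^{(T-k)/2}$ and $\tilde D_k=\omega_kD_k$. Then $\tilde D_k^2=\tilde D_{k-1}^2+\omega_k^2g_k^2$, so $\tilde D$ is nondecreasing. By (G1),
$$\omega_kQ_k=\tilde D_k+\omega_k\epsilon/\eta+O(\omega_k/a),\qquad\epsilon/\eta\le\sigma n.\tag{15}$$

Split $\mathcal E(T)$ into *clusters*, meaning maximal runs whose consecutive differences are at most $p$. A cluster $k_i,\dots,k_j$ occupies the steps from $k_i$ to $\min(k_j+p,T)$. Any spike up to time $T$ within $p$ of a member is essential, so it belongs to that cluster.

The remaining steps form *quiet intervals* $(s,t]$, which may be empty. Let $t^*=t+1$ if a cluster follows, and $t^*=t=T$ otherwise. We start the first quiet interval at $s=t^*-N+p$. For every quiet interval, $(s-p,t]$ contains no essential spike and lies within $N$ of $t^*$.

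**Step 1. One block of a quiet interval.** Consider $\mathcal B=(k',k'']$ of length at most $n$. On it, $\omega_k=(1+o(1))\omega_{k''}$. Put
$$\chi_{\mathcal B}=\sigma n+\sum_{k'-p<k\le k''}\zeta_k,\qquad\tau_{\mathcal B}=\sum_{k\in\mathcal B}\omega_k.$$
By (G1), (G2) and the smallness of $\beta_1^p$,
$$\big(\tilde D_{k''}^2-\tilde D_{k'}^2\big)^{1/2}\le C\omega_{k''}\chi_{\mathcal B},\qquad\max_{k'\le k\le k''}\|m_k\|\le C\chi_{\mathcal B}.\tag{16}$$
Multiply (2) by $\omega_k$, insert (3) and (15), and sum by parts. Using boundedness of $\theta$, monotonicity of $\tilde D$ and $\omega$, (G2) and (16), we find for $k\in\mathcal B$ that
$$\tilde D_k(\theta_k-\theta_{k'})=-\sum_{k'<j\le k}\omega_j\nabla F(\theta_{j-1})+O(\omega_{k''}\chi_{\mathcal B}).$$
Since $D_k\ge\sigma a$, the oscillation of $\theta$ on the block is at most $C(n+\chi_{\mathcal B})/(\sigma a)$. Multiplied by $n$, this is $O(\chi_{\mathcal B})$. Thus, for every $x$ on the segment from $\theta_{k'}$ to $\theta_{k''}$,
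$$\tilde D_{k''}(\theta_{k''}-\theta_{k'})=-\tau_{\mathcal B}\nabla F(x)+O(\omega_{k''}\chi_{\mathcal B}).\tag{17}$$

**Step 2. A whole quiet interval.** Cut $(s,t]$ backwards into blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $n$. Only the earliest may be shorter. Every spike $k\in(s-p,t]$ is nonessential, so $\zeta_k<\sigma^3(t^*-k)$. By (G2),
$$\sum_{j\le i}\chi_{\mathcal B_j}\le C\sigma in\qquad\text{for all }i.$$
Let $\omega^{(j)}$ be the weight at the right end of $\mathcal B_j$. These weights decrease in $j$, so summation by parts gives
$$\sum_{j\le i}\omega^{(j)}\chi_{\mathcal B_j}\le C\sigma n\sum_{j\le i}\omega^{(j)}\le C\sigma\Big(n\omega_t+\sum_{j<i}\tau_{\mathcal B_j}\Big).\tag{18}$$

Give each block duration $\tau_{\mathcal B}$. On it, let $x(\cdot)$ interpolate the two end values of $\theta$ linearly, and let $D(\cdot)=\tilde D_{k''}$. Write $\tau=\sum_{s<k\le t}\omega_k$, and note that $n\omega_t\le\min\tilde D_t$. By (16)–(18), the first hypothesis of Lemma 1 holds with $\delta=C\sigma$. Consequently, for bounded $y_0$,
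$$|\theta_s-y_0|\le\rho+\frac{C\sigma(\tau+n\omega_t)}{\tilde D_t}\quad\Longrightarrow\quad\|\theta_t-\Phi^{\tilde D_t}_\tau(y_0)\|\le C'(\rho+\sigma^{1/4}).\tag{19}$$
The same estimates give
$$(\tilde D_t^2-\tilde D_s^2)^{1/2}\le C\sigma(\tau+n\omega_t).\tag{20}$$

For the first quiet interval, $\tilde D_s\le\omega_t\beta_2^{(N-p-1)/2}a^{J+3}\le\omega_t$. So $\tilde D_t\le C\sigma(\tau+n\omega_t)$, and (19) applies with $y_0=0$ and $\rho=0$. Hence $\theta_t=O(\sigma^{1/4})$. This settles the case $r=0$.

**Step 3. A cluster.** Let the cluster be $k_i,\dots,k_j$, ending at step $s$. Put
$$\hat w_l=\omega_{k_l}g_{k_l},\qquad\hat D_l^2=\tilde D_{k_i-1}^2+\hat w_i^2+\dots+\hat w_l^2.$$
The cluster lasts $O(p)$ steps. All other gradients in it, and in the $p$ steps before it, are $O(\sigma^4a)$. At each of its steps we therefore have
$$m_k=(1-\beta_1)\sum_{l\ge i:\,k_l\le k}\beta_1^{k-k_l}g_{k_l}+O(\sigma^4a),$$
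and $\omega_kQ_k=(1+O(\sigma))\hat D_l$, where $k_l$ is the latest spike. Summing (2) gives
$$\theta_s-\theta_{k_i-1}=-\sum_{l=i}^j\kappa_l\hat w_l/\hat D_l+O(\sigma),\qquad\kappa_l\in[0,1]^d.\tag{21}$$

If $i=j$, we may take $\kappa_i$ to be the scalar $1-\beta_1^{s-k_i+1}$. Unless the cluster is cut short by $T$, the displacement is then that of the path spike $\hat w_i$, up to $O(\sigma)$.

If $j>i$, we reproduce the sum in (21) exactly by $j-i+1$ path spikes with zero gaps and final scale $\hat D_j$. Fix a coordinate. The spike values with the prescribed sum of squares form a connected sphere. Their total displacement is continuous on this sphere and takes both values $\pm\sum_l|\hat w_l|/\hat D_l$. The intermediate value theorem gives the required choice.

**Step 4. Concatenation.** Start the path with $D^0=\tilde D_{k_1-1}$. We maintain two properties just before each cluster: the scale of the path equals $\tilde D$, and its position is within $O(\sigma^{1/4})$ of $\theta$. Step 2 gives them for the first cluster.

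For a cluster other than the last, use the spikes of Step 3. Let $(s,t]$ be the following quiet interval, and put $V=(\tilde D_t^2-\hat D_j^2)^{1/2}$. By (20) and the bound on the small gradients in the cluster, $V\le C\sigma(\tau+n\omega_t)$. Replace the cluster's last path spike $w$ by $w\oplus V$, and let the next gap be $\tau$. The scale is now exactly $\tilde D_t$, and (6) and (19) give the required bound on the position.

For the last cluster, use the spikes of Step 3 without enlargement. There are three cases.

- If the cluster is complete, (19) and the decrease of $F$ along the flow give $F(\theta_T)\le F(x_r^+)+o(1)$. If moreover $T=k_r+p$, then $\theta_T=x_r^++o(1)$.
- If it is cut short and has several spikes, then $\theta_T=x_r^++o(1)$.
- If it is cut short and has one spike, then $\theta_T$ is within $o(1)$ of the segment $[x_r^-,x_r^+]$. Convexity gives $F(\theta_T)\le\max\{H_{r-1},F(x_r^+)\}+o(1)$.

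When $r=J$, (G3) shows that every cluster is a single spike and that $\omega_k=1+o(1)$ for $k_1-1\le k\le T$. The stated parameters follow from the construction and (6). ∎

### D.6 Proof of Lemma 6

In $(D_k^\circ/a)^2$, the terms with $\|Z_j\|\le\delta a$ have total mean $O(\delta^{2-\alpha})$. The terms with $b(k-j)>S$ exceed $x^2$ in total with probability at most $Cx^{-\alpha}e^{-\alpha S/2}$, by the argument of Lemma 3(3). The remaining terms converge by point process convergence. Letting $\delta\to0$ and $S\to\infty$ proves the first claim. The same bounds show that $a^{-2}\sum_{k-N<j\le k}\beta_2^{k-j}\|Z_j\|^2$ is tight.

By the triangle inequality,
$$\|D_k-D_k^\circ\|\le\beta_2^{N/2}\|D_{k-N}\|+\Big(\sum_{k-N<j\le k}\beta_2^{k-j}\|g_j-\Sigma(0)Z_j\|^2\Big)^{1/2}.$$
The first term is $o(1)$ on $G$. The non-spikes contribute a mean of at most $Cb^{-1}(\sigma^4a)^{2-\alpha}=o(a^2)$ to the sum.

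The set $\mathcal E(j-1)$ is independent of $Z_j$. By (14), the expected number of spikes $j\in(k-N,k]$ with $\mathcal E(j-1)\ne\emptyset$ is at most
$$CN(\sigma^4a)^{-\alpha}\sigma^{-7}a^{1-\alpha}=o(1).$$
For every other spike, Lemma 5 with $r=0$ gives $\Sigma_j=\Sigma(0)+o(1)$ on $G$. For $j>\Gamma$ this holds by convention. By tightness, the spikes contribute $o_{\mathbb P}(a^2)$. All bounds are uniform in $k$. ∎

### D.7 Proof of Lemma 7

Here $\Lambda$ denotes a power of $\log a$ that may grow from line to line.

**Step 1. Dyadic scales.** Let $K_0=\lceil a^{1/4}\rceil$. Since $Q_k\ge c/\eta$ and $\mathbb E\|m_k\|\le C$, the total movement up to $K_0$ has mean $O(\eta K_0)=o(1)$.

For $K=2^iK_0\le2N_1$, put $A_K=\eta^{-1}K^{1/\alpha-1/2}$, so that $a^{1/2}\le A_K\le\Lambda a$. There are $O(\log a)$ such $K$. Apply Lemma 3(2) with $r=K^{1/\alpha}/\log^4a$, and Lemma 3(3) with $r=K^{1/\alpha}\log^4a$. With probability $1-o(1)$, for all $K$,
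$$D_k\ge K^{1/\alpha}/\Lambda\quad(K\le k\le2K),\qquad\sum_{j\le2K}\|g_j\|^2\le\Lambda K^{2/\alpha}.$$
On $[K,2K]$, the total variation of $D^2$ is at most $\sum g_j^2+bK\max D^2\le\Lambda K^{2/\alpha}$. The bias factors are monotone, and $1-\beta_2^k\asymp\min(Kb,1)$. Hence on this interval
$$A_K/\Lambda\le Q_k\le\Lambda A_K,\qquad\sum_k|Q_k^{-1}-Q_{k-1}^{-1}|\le\Lambda/A_K.\tag{22}$$
By a union bound, we may also assume that Lemma 3(1), with $A=A_K$, holds for all admissible windows in $(K,2K]$.

**Step 2. The large gradients.** Let $\mathcal S'$ consist of the indices $k\in(K,2K]$ with $\|Z_k\|>\sigma^4A_K$, over all $K$. Put $\mathcal S=\mathcal S'\cap[1,N_1]$. On the event of Step 1, it contains every $j\le N_1$ with $\|Z_j\|>\sigma^3a$.

The interval $(K,2K]$ contains on average at most $C\sigma^{-4\alpha}(Kb)^{\alpha/2}$ elements of $\mathcal S'$. So with probability $1-o(1)$ there are none before $\sigma^9/b$. After that time, $A_K\ge\sigma^5a$ and $D_k\ge\sigma^9a$.

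The expected number of pairs of indices up to $4N_1$, within $a/\sigma$ of each other and both with $\|Z\|>\sigma^{10}a$, is at most $CN(a/\sigma)(\sigma^{10}a)^{-2\alpha}=o(1)$. We assume there is no such pair. In particular, elements of $\mathcal S'$ are more than $a/\sigma$ apart.

**Step 3. Descent.** Let $(s,t]\subset(K,2K]$ have length at most $A_K/\sigma$, with $t\le\Gamma$ and $(s-p,t]\cap\mathcal S'=\emptyset$. Then $\|m_k\|\le C\sigma^4A_K$ on $[s,t]$. By (3), the partial sums of $m_j-f_j$ are $O(\sigma^3A_K)$. Summation by parts and (22) give
$$r_k:=\sum_{s<j\le k}(m_j-f_j)/Q_j=O(\Lambda\sigma^3).$$
The sequence $y_k=\theta_k+r_k$ satisfies $y_k=y_{k-1}-f_k/Q_k$. Since $Q_k\ge\ell$, smoothness gives
$$F(y_k)\le F(y_{k-1})-\tfrac12\big\|\nabla F(y_{k-1})/\sqrt{Q_k}\big\|^2+\tfrac12\big\|(\nabla F(y_{k-1})-f_k)/\sqrt{Q_k}\big\|^2.$$
Using $\|\nabla F\|^2\ge2\mu F$ and (22), we obtain
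$$F(\theta_t)\le e^{-(t-s)/(\Lambda A_K)}F(\theta_s)+\Lambda\sigma^3.$$
A window of full length contracts by a factor below $1/2$. A longer stretch splits into full windows and $O(\log a)$ shorter ones. Therefore, whenever $K_0\le s\le t\le\min(\Gamma,2N_1)$ and $(s-p,t]\cap\mathcal S'=\emptyset$,
$$F(\theta_t)\le e^{-(t-s)/(\Lambda a)}F(\theta_s)+\sigma.\tag{23}$$

**Step 4. The displacement at a large gradient.** Let $j\in\mathcal S$ with $j\le\Gamma$. Step 2 and (23) give $\theta_{j-1}=o(1)$. All other gradients within $p$ steps of $j$ are $O(\sigma^{10}a)$, while $D\ge\sigma^9a$. So for $j\le k\le\min(j+p,\Gamma)$ we have $Q_k=(1+o(1))D_j/\sqrt{1-\beta_2^j}$, and summing (2) gives
$$\theta_k=(1-\beta_1^{k-j+1})U_j+o(1).$$
This proves (2). By convexity, $F(\theta_k)\le F(U_j)+o(1)$ on these steps. Step 1 and (23) control all other steps, which proves (1). ∎
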